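\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\A}{\mathscr{A}}

\title[What total counts identify]{What total counts identify in a\\ nondegenerate multitype branching process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a stationary subcritical multitype branching process with immigration, of which only a total count is recorded. Each individual is detected with an unknown positive probability that may depend on its type. The number of types is unknown, and the offspring and immigration laws are arbitrary with finite means. We assume that the mean matrix and the matrix of single-child probabilities are invertible, and that a generation may receive no immigrants. We prove that two such models have the same law of counts if and only if their genealogies, with types erased and detection probabilities retained, have the same law. This happens if and only if their generating functions are linearly related. As a consequence, among models whose types all occur and have distinct detection probabilities, the counts identify the whole model up to relabeling. For smooth parametric families we give an explicit condition under which a moment estimator is asymptotically normal. The invertibility assumptions are automatic in continuous time, and cannot be dropped in discrete time.
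\end{abstract}

\maketitle

\section{Introduction}

Suppose that a population evolves as a multitype branching process with immigration \cite{AN}, and that in generation $n$ we record one number $Z_n$, namely how many individuals were seen. Types, parentage and missed individuals are all hidden. Our goal is to decide exactly which features of the model are determined by the law of $(Z_n)$.

Baldassarri, Mandjes and Wang \cite{BMW} point to a common belief that aggregate counts cannot identify the parameters of a structured population. They oppose it with a three-parameter model, having two age groups and Poisson reproduction and immigration. This leaves open when the belief is right, and how much information aggregation destroys. We answer both questions for any finite number of types and without parametric assumptions.

\medskip

We work in the ergodic regime, under a nondegeneracy condition \eqref{N}. It requires that the mean matrix and the matrix of single-child probabilities be invertible, that every type be detectable, and that immigration vanish with positive probability. Our main result, Theorem~\ref{thm:main}, says that for two such models the following are equivalent:
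\begin{itemize}
\item the counts have the same law;
\item the family forests of the immigrants have the same law, when each individual is marked only by its detection probability;
\item the generating functions are linked by a linear subspace.
\end{itemize}
Thus the counts identify as much as the complete genealogy does, including the individuals that were never seen.

For a minimal model, a generic property defined in Section~\ref{sec:min}, the only ambiguity among models with the same number of types is a linear change of variables $f\mapsto A\circ f\circ A^{-1}$ in the generating functions. If two types are equally detectable, this ambiguity can be real, and there the common belief is right. It disappears if the detection probabilities are distinct: then all offspring laws, the immigration law and the detection probabilities are identified. It also disappears for stage-structured models with Poisson births and distinct total fertilities, on an arbitrary life-cycle graph. An infinitesimal version of the classification yields an asymptotically normal estimator in smooth parametric families.

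The proofs rest on one lemma. The generating function of the counts is obtained by iterating a nonlinear map. We show that every analytic relation between the points reached in this way follows from the linear relations between them.

\medskip

For functions of a finite Markov chain, the corresponding problem was posed by Blackwell and Koopmans \cite{BK} and solved by Ito, Amari and Kobayashi \cite{IAK}; see \cite{VWD} for uniqueness up to a permutation of the states. Theorem~\ref{thm:main} is a counterpart for branching processes. Here the hidden chain has infinitely many states, and the finite-dimensional linear algebra of those papers does not apply. When the {\it tree} is observed, linear descriptions of equivalence are familiar from tree automata \cite{Se}, and our passage from a subspace to tree probabilities follows that pattern. Identifiability from an observed tree is studied in \cite{DAR}. The new implication is the one that starts from the counts. Nonlinear realization theory \cite{So} gives uniqueness only up to nonlinear changes of variables. From control theory we borrow the device of waiting until the rank of the reachability map stops growing \cite{JS}.

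Earlier work on population counts concerns more specific classes. Besides \cite{BMW}, the closest is that of Chen and Hyrien \cite{CH}, who partition a family of age-dependent processes according to the distribution of the population size. A Poisson model with unobserved stages is treated in \cite{LDG}, underreported integer autoregressions in \cite{Br}, and linear Gaussian state-space models in \cite{BG}.

\medskip

Section~\ref{sec:mod} defines the model, and Section~\ref{sec:id} contains the classification. Section~\ref{sec:norm} treats estimation. Section~\ref{sec:ext} covers other observation schemes and continuous time, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app} shows that none of the four parts of \eqref{N} can be omitted.

\section{Model and observation scheme}\label{sec:mod}

\subsection{Model description}
There are $d$ types, and $W_n\in\mathbb N_0^d$ lists their numbers in generation $n$. The population and the observed count are given by
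\begin{equation}\label{eq:dyn}
W_{n+1}=I_n+\sum_{i=1}^d\sum_{k=1}^{W_n^{(i)}}G^{(i)}_{n,k},\qquad Z_n=\sum_{i=1}^d\mathrm{Bin}\big(W_n^{(i)},\rho_i\big).
\end{equation}
The $I_n$ and $G^{(i)}_{n,k}$ are copies of random vectors $I$ and $G^{(i)}$ in $\mathbb N_0^d$. These copies and all detection events are independent. The coordinates of one vector may be dependent, and an individual that survives is regarded as one of its own children. Taking all $\rho_i=1$ gives the total population size.

Let $H$ and $f_i$ be the probability generating functions of $I$ and $G^{(i)}$. Put $f=(f_1,\dots,f_d)$ and $R=\mathrm{diag}(\rho_1,\dots,\rho_d)$. A {\it model} is a triple $\mu=(f,H,R)$. We write $\DD$ for the open unit disc, $\one$ for the all-ones vector, $e_j$ for the unit vectors, $Df$ for the Jacobian matrix, and $f^n$ for the $n$-th iterate. The {\it mean matrix} and the {\it single-child matrix} are
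\[
M:=Df(\one)=\big(\E[G^{(i)}_j]\big)_{i,j},\qquad J:=Df(0)=\big(\mathbb P(G^{(i)}=e_j)\big)_{i,j}.
\]
Our stability and nondegeneracy conditions are
\begin{gather}
\text{$I$ and the $G^{(i)}$ have finite means, and $M$ has spectral radius less than $1$;}\tag{S}\label{S}\\
\det J\ne0,\qquad \det M\ne 0,\qquad H(0)>0,\qquad \rho_1,\dots,\rho_d>0.\tag{N}\label{N}
\end{gather}
Irreducibility is not assumed. The juvenile--adult model of \cite{BMW} has $f(x)=(1-p+px_2,\,e^{\nu(x_1-1)})$, $H(x)=e^{\lambda(x_1-1)}$ and $R=\Id$, and it satisfies \eqref{N}.

Under \eqref{S}, one batch $I$ of immigrants and all its descendants form an almost surely finite forest. We erase the types, mark each vertex by its detection probability, and regard the forest as rooted and unordered. The result $\mathscr F$ is the {\it genealogy} of the model. We always consider the stationary process, which is the superposition of independent forests founded at the times $n\in\mathbb Z$.

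\subsection{Generating function of the counts}
The generating function $\pi$ of $W_0$ satisfies
\begin{equation}\label{eq:pi}
\pi(x)=\prod_{n\ge0}H(f^n(x)),\qquad \pi(x)=H(x)\,\pi(f(x)).
\end{equation}
On the closed polydisc, $|\one-f^n(x)|\le M^n|\one-x|$ coordinatewise. Hence $f^n(0)\to\one$ geometrically, and $H(0)>0$ implies $\pi(0)>0$.

Put $T_s:=\Id+(s-1)R$, and define maps $U_n$ of $n$ scalar variables by
\begin{equation}\label{eq:U}
U_1(t):=T_t\one,\qquad U_{n+1}(t,s):=T_t\,f(U_n(s)).
\end{equation}
Given $W_n=w$, the expectation of $t^{Z_n}x^{W_{n+1}}$ is $H(x)\,(T_tf(x))^w$, in multi-index notation. Conditioning backwards in time gives, for $s\in[0,1]^n$,
\begin{equation}\label{eq:Psi}
\Psi(s):=\E\Big[\prod_{j=1}^n s_j^{Z_j}\Big]=\pi(U_n(s))\prod_{j=2}^nH\big(U_{n-j+1}(s_j,\dots,s_n)\big).
\end{equation}
Together with \eqref{eq:pi}, this shows that, if $H(0)>0$,
\begin{equation}\label{eq:ratio}
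\frac{\Psi(t,s)}{\Psi(s)}=\frac{\pi(T_tv)}{\pi(v)},\qquad v=f(U_n(s)),\quad t\in[0,1].
\end{equation}

\section{Identifiability}\label{sec:id}

\subsection{Main result}
Let $\mu=(f,H,R)$ and $\mu'=(f',H',R')$ have $d$ and $d'$ types. Put $\Omega=\DD^{d+d'}$ and $F(x,x')=(f(x),f'(x'))$. We call a linear subspace $V\subseteq\C^{d+d'}$ a {\it link} if
\begin{equation}\label{eq:link}
\one\in V,\qquad (R\oplus R')V\subseteq V,\qquad F(V\cap\Omega)\subseteq V,\qquad H(x)=H'(x')\ \text{ on } V\cap\Omega .
\end{equation}

\begin{theorem}[Classification]\label{thm:main}
Let $\mu$ and $\mu'$ satisfy \eqref{S} and \eqref{N}. The following are equivalent:
\begin{itemize}
\item[(a)] the count processes $(Z_n)$ and $(Z_n')$ have the same law;
\item[(b)] the genealogies $\mathscr F$ and $\mathscr F'$ have the same law;
\item[(c)] there is a link between $\mu$ and $\mu'$.
\end{itemize}
\end{theorem}

We derive the theorem from the next lemma, whose proof is in Section~\ref{sec:lin}. The lemma makes no positivity assumption, which will allow us to use it again in Section~\ref{sec:norm}.

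\begin{lemma}[Linearity]\label{lem:lin}
Let $\Omega\subseteq\C^m$ be open and convex, with $t\Omega\subseteq\Omega$ for $|t|\le1$, and let $F:\Omega\to\Omega$ be holomorphic. Let $R$ be an invertible matrix, $T_s=\Id+(s-1)R$, and $e\in\C^m$. Suppose that $T_s\Omega\subseteq\Omega$ and $T_se\in\Omega$ for all $s\in\DD$. Define $U_n:\DD^n\to\Omega$ by $U_1(t)=T_te$ and $U_{n+1}(t,s)=T_tF(U_n(s))$. Call the values of these maps {\em reachable}, and let $V$ be their linear span. Assume that
\begin{itemize}
\item[(i)] $DF(0)$ is invertible;
\item[(ii)] $F^n(0)\to e$ as $n\to\infty$, and $F(T_te)\to e$ as $t\uparrow1$;
\item[(iii)] for each $n$, the function $\det DF(U_n(\cdot))$ is not identically zero.
\end{itemize}
Then $e\in V$, $RV\subseteq V$ and $F(V\cap\Omega)\subseteq V$. Moreover, if $Q:\Omega\to\C$ is holomorphic and either $Q$ or $Q\circ F$ vanishes at all reachable points, then $Q$ vanishes on $V\cap\Omega$.
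\end{lemma}

The set $V\cap\Omega$ is convex and contains $0$. An identity between holomorphic functions that holds on $V$ near $0$ therefore holds on all of $V\cap\Omega$. We use this repeatedly.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(c). We apply Lemma~\ref{lem:lin} to $F=(f,f')$, the matrix $R\oplus R'$ and $e=\one$. Since $J$ and $J'$ are invertible, (i) holds and no coordinate of $F$ is constant, so that $F(\Omega)\subseteq\Omega$. The conditions on $T_s$ hold because $|1-\rho+\rho s|<1$ for $\rho\in(0,1]$ and $s\in\DD$. Condition (ii) follows from \eqref{S} and continuity. Condition (iii) holds because $DF(U_n(s))\to M\oplus M'$ as $s\uparrow(1,\dots,1)$. So $V$ has the first three properties in \eqref{eq:link}.

For the fourth, put
\[
Q(x,x'):=\pi(T_{1/2}x)\,\pi'(x')-\pi(x)\,\pi'(T'_{1/2}x').
\]
By (a) and \eqref{eq:ratio}, $Q\circ F\circ U_n$ vanishes on $(0,1)^n$, and hence on $\DD^n$. By the lemma, $Q=0$ on $V\cap\Omega$. Thus, on $V$ near $0$, the ratio $\pi(x)/\pi'(x')$ is invariant under the strict contraction $T_{1/2}\oplus T'_{1/2}$, which preserves $V$. Iterating, the ratio equals its value $c$ at $0$. So $\pi(x)=c\,\pi'(x')$ on $V\cap\Omega$. Evaluating at $r\one$ and letting $r\uparrow1$ gives $c=1$. Then also $\pi(f(x))=\pi'(f'(x'))$ on $V\cap\Omega$, and this quantity is nonzero near $0$. Now \eqref{eq:pi} gives $H(x)=H'(x')$ on $V\cap\Omega$.

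(c)$\Rightarrow$(b). For a finite marked tree $\tau$, let $q(\tau)\in\mathbb R^{d+d'}$ list, for each type of either model, the probability that an individual of that type has family tree $\tau$. Let $\sigma$ be a forest consisting of $n_j$ copies of $\tau_j$, for distinct trees $\tau_1,\dots,\tau_k$, and put
\[
(x(z),x'(z)):=\sum_{j=1}^k z_j\,q(\tau_j).
\]
Consider a random set of individuals of the first model, whose type vector has generating function $g$. By the multinomial theorem, their trees form $\sigma$ with probability $[z^n]\,g(x(z))$, where $[z^n]$ extracts the coefficient of $z_1^{n_1}\cdots z_k^{n_k}$. For the empty forest this is $g(0)$. The same holds in the second model. Hence, if the root of $\tau$ has mark $\rho$ and its subtrees form $\sigma$, then
\[
q(\tau)=\Pi_\rho\,[z^n]\,F(x(z),x'(z)).
\]
Here $\Pi_\rho$ is the coordinate projection onto the types with detection probability $\rho$. It is a polynomial in $R\oplus R'$, so it preserves $V$. If all $q(\tau_j)$ lie in $V$, then so does $F(x(z),x'(z))$ for small $z$, and so do its Taylor coefficients. By induction on the height, $q(\tau)\in V$ for every $\tau$. Therefore
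\[
\mathbb P(\mathscr F=\sigma)=[z^n]\,H(x(z))=[z^n]\,H'(x'(z))=\mathbb P(\mathscr F'=\sigma)
\]
for every finite forest $\sigma$. Both genealogies are almost surely finite, so (b) follows.

(b)$\Rightarrow$(a). The counts are obtained by founding an independent copy of the genealogy at each time, and detecting each vertex independently with probability equal to its mark.
\end{proof}

\subsection{Proof of the linearity lemma}\label{sec:lin}
Let $\A$ be the space of holomorphic functions on $\Omega$ that vanish at all reachable points. The linear forms in $\A$ make up the annihilator $\Lambda$ of $V$. We regard linear forms and differentials as row vectors. Observe that
\begin{equation}\label{eq:inv}
Q\in\A\quad\Longrightarrow\quad Q\circ T_s\circ F\in\A,\qquad s\in\DD\cup\{1\},
\end{equation}
where the case $s=1$ follows by continuity. We first show that $\A$ is invariant under dilations, so that $DQ(0)\in\Lambda$ for $Q\in\A$. We then transport this property from the origin to every reachable point.

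\medskip\noindent(A) {\it Dilations.} Let $r_n\le m$ be the maximal rank of $DU_n$. There are infinitely many $n$ with $r_{n+1}\le r_n$; fix one of them. By (iii), for $s$ in a dense open subset of $\DD^n$, the matrix $DU_n(s)$ has rank $r_n$ and $DF(U_n(s))$ is invertible. For such $s$, put $v=F(U_n(s))$ and let $L$ be the range of $D(F\circ U_n)(s)$, so that $\dim L=r_n$. The range of $DU_{n+1}(t,s)$ is
\[
T_tL+\C\,Rv,
\]
and its dimension is at most $r_n$. Hence $T_t^{-1}Rv\in L$ for all $t\in\DD$ such that $T_t$ is invertible. The vector $T_t^{-1}Rv$ is a rational function of $t$, so it lies in $L$ for all large $t$ as well. Since $R$ is invertible, $t\,T_t^{-1}R\to\Id$ as $t\to\infty$. We conclude that $v\in L$.

Thus the point $U_{n+1}(t,s)=T_tv$ lies in the range of $DU_{n+1}(t,s)$. Let $Q\in\A$, and put $(EQ)(x):=DQ(x)\,x$. Differentiating $Q\circ U_{n+1}=0$ shows that $EQ$ vanishes at $U_{n+1}(t,s)$, and by density on the whole image of $U_{n+1}$. By (ii), $U_k(s)=\lim_{t\uparrow1}U_{k+1}(s,t)$ for every $k$. So $EQ$ also vanishes on the images of $U_1,\dots,U_n$. As $n$ can be arbitrarily large, $EQ\in\A$.

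For a reachable point $x$, the function $\chi(t)=Q(tx)$ is holomorphic on a connected neighborhood of the closed unit disc. For all $k\ge0$, the value of $(t\,\mathrm d/\mathrm dt)^k\chi$ at $t=1$ is $(E^kQ)(x)=0$. So $\chi\equiv0$, and we have proved that
\begin{equation}\label{eq:dil}
Q\in\A\quad\Longrightarrow\quad Q(t\,\cdot)\in\A\ \text{ for }|t|\le1,\quad\text{and}\quad DQ(0)\in\Lambda.
\end{equation}

\medskip\noindent(B) {\it Transport.} Define
\[
S:=\{x\in\Omega:\ DQ(x)\in\Lambda\text{ for all }Q\in\A\}.
\]
This is the common zero set of the holomorphic functions $x\mapsto DQ(x)w$, with $Q\in\A$ and $w\in V$. In particular it is closed in $\Omega$. By \eqref{eq:dil}, $0\in S$ and $tS\subseteq S$ for $|t|\le1$.

Let $G=T_s\circ F$, where $s\in\DD\cup\{1\}$ and $T_s$ is invertible. We claim that $G(S)\subseteq S$. First let $y\in S$ be such that $DG(y)$ is invertible. By \eqref{eq:inv},
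\begin{equation}\label{eq:chain}
DQ(G(y))\,DG(y)\in\Lambda\qquad\text{for all }Q\in\A.
\end{equation}
Taking $Q\in\Lambda$, we see that right multiplication by $DG(y)$ maps $\Lambda$ into itself. It is injective, so it maps $\Lambda$ onto itself, and so does its inverse. Then \eqref{eq:chain} gives $G(y)\in S$.

Now let $x\in S$ be arbitrary. By (i), the preceding argument applies to $y=tx$ for all small $t$. The functions $t\mapsto DQ(G(tx))w$ therefore vanish near $0$, and hence at $t=1$. This proves the claim. Since $S$ is closed, the claim extends to the finitely many $s\in\DD$ for which $T_s$ is singular.

It follows that $T_sF^n(0)\in S$ for $s\in\DD$ and $n\ge1$. Letting $n\to\infty$ and using (ii), we get $U_1(s)=T_se\in S$. By the claim, every reachable point is in $S$.

\medskip\noindent(C) {\it Conclusion.} By (B), $\A$ is closed under differentiation in the directions of $V$. So, for $Q\in\A$, the restriction of $Q$ to $V\cap\Omega$ has a vanishing Taylor series at any reachable point. Hence $Q=0$ on $V\cap\Omega$.

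Applying this to $\ell\circ T_s\circ F$, with $\ell\in\Lambda$, gives $T_sF(V\cap\Omega)\subseteq V$ for $s\in\DD\cup\{1\}$. Differentiating at $0$ gives $T_s\,DF(0)V\subseteq V$. The case $s=1$ shows that $DF(0)V=V$, and then $s=0$ shows that $RV\subseteq V$. Also $e=\lim_{t\uparrow 1}T_te\in V$. Finally, by the inverse function theorem, $F(V\cap\Omega)$ contains a nonempty open subset of $V$. If $Q\circ F\in\A$, then $Q$ vanishes on this subset, and hence on $V\cap\Omega$.\qed

\subsection{Minimal models}\label{sec:min}
Redundant types cannot be detected, so we exclude them. A model satisfying \eqref{S} and \eqref{N} is {\it minimal} if
\begin{itemize}
\item[(M1)] the only subspace $L\subseteq\C^d$ with $\one\in L$, $RL\subseteq L$ and $f(L\cap\DD^d)\subseteq L$ is $\C^d$;
\item[(M2)] the only subspace $K\subseteq\C^d$ with $RK\subseteq K$, $Df(x)K\subseteq K$ and $DH(x)K=0$ for all $x\in\DD^d$ is $\{0\}$.
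\end{itemize}
Such subspaces $L$ and $K$ are invariant under $M=\lim_{r\uparrow1}Df(r\one)$, and $\E[I]^\top K=0$. A sufficient condition for minimality, which holds generically, is therefore that the matrix $(\E[I]^\top M^{j+k}\one)_{0\le j,k<d}$ be invertible. By (M1) and Lemma~\ref{lem:lin}, in a minimal model the points $U_n(s)$ span $\C^d$. By analyticity, those with real $s$ already do so.

\begin{theorem}[Uniqueness up to similarity]\label{thm:min}
Let $\mu$ be minimal, and let $\mu'$ satisfy \eqref{S} and \eqref{N}. If their counts have the same law, then $d'\ge d$. If $d'=d$, their counts have the same law if and only if there is an invertible matrix $A$ such that, for $x$ near $0$,
\begin{equation}\label{eq:A}
A\one=\one,\qquad R'A=AR,\qquad f'(Ax)=Af(x),\qquad H'(Ax)=H(x).
\end{equation}
The matrix $A$ is then unique and real.
\end{theorem}

\begin{proof}
Let $V$ be a link, $L$ its projection to $\C^d$, and $\iota:L\to V$ a linear right inverse of that projection. For small $x\in L$ we have $F(\iota x)\in V$, so $f(x)\in L$. Thus $L$ is as in (M1), and $L=\C^d$.

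The subspace $K=\{k:(k,0)\in V\}$ is invariant under $R$. Differentiate the last two relations of \eqref{eq:link} at $\iota x$ in a direction $(k,0)\in V$. This gives $Df(x)k\in K$ and $DH(x)k=0$ for small $x$, and hence for all $x\in\DD^d$. By (M2), $K=\{0\}$, so $V$ projects injectively to $\C^{d'}$. Therefore $d\le\dim V\le d'$. If $d'=d$, then $V$ is the graph of an invertible matrix $A$, and \eqref{eq:link} becomes \eqref{eq:A}.

Conversely, the graph of a matrix satisfying \eqref{eq:A} is a link. It contains all reachable points of the pair, so $AU_n(s)=U_n'(s)$. This determines $A$ and shows that it is real.
\end{proof}

We now examine when $A$ must be a permutation. We say that a type {\it occurs} if it is present in $W_0$ with positive probability. A stage-structured model \cite{Ca} with Poisson births has
\begin{equation}
f_i(x)=\Big(1+\sum_jp_{ij}(x_j-1)\Big)\exp\Big(\sum_j\nu_{ij}(x_j-1)\Big),\tag{P}\label{P}
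\end{equation}
where $(p_{ij})$ is a substochastic matrix of stage transitions and the $\nu_{ij}\ge0$ are fertilities. The immigration law remains arbitrary.

\begin{corollary}[Identifiability]\label{cor:id}
Let $\mu$ and $\mu'$ satisfy \eqref{S} and \eqref{N}, and let every type of $\mu$ occur. Suppose that either
\begin{itemize}
\item[(a)] the detection probabilities $\rho_1,\dots,\rho_d$ are distinct; or
\item[(b)] both models satisfy \eqref{P}, and the total fertilities $\sum_j\nu_{ij}$, $i=1,\dots,d$, are distinct.
\end{itemize}
Then $\mu$ is minimal. If the counts have the same law and $d'\le d$, then $\mu'$ is $\mu$ with the types relabeled. The condition $d'\le d$ is automatic if $\mu'$ satisfies the same hypotheses as $\mu$.
\end{corollary}

\begin{proof}
Let $L$ and $K$ be as in (M1) and (M2), and put $C=\{j:e_j\in K\}$. In both cases we show that $L=\C^d$ and that
\begin{equation}\label{eq:C}
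Df_i(x)k\equiv0\qquad\text{for all }k\in K,\ i\notin C.
\end{equation}
In case (a), the vectors $R^n\one$ span $\C^d$. The $R$-invariant subspace $K$ is spanned by unit vectors, which gives \eqref{eq:C}.

In case (b), we use that exponentials of distinct linear forms are linearly independent over the polynomials. If $\ell$ annihilates $L$, then $\sum_i\ell_if_i(r\one)\equiv0$, so $\ell=0$. If $\ell$ annihilates $K$ and $k\in K$, then $\sum_i\ell_i\,Df_i(x)k\equiv0$, so each term vanishes. For $i\notin C$ we can choose $\ell$ with $\ell_i\ne0$, which gives \eqref{eq:C}.

By \eqref{eq:C}, types outside $C$ have no children with type in $C$. Since $DH(x)K=0$, types in $C$ do not immigrate. All types occur, so $C$ is empty. Then \eqref{eq:C} gives $JK=\{0\}$, so $K=\{0\}$ and $\mu$ is minimal.

By Theorem~\ref{thm:min}, $d'=d$ and \eqref{eq:A} holds. In case (a), $(\rho'_i-\rho_j)A_{ij}=0$, so each row of $A$ has just one nonzero entry. In case (b) the same is true, because $\sum_jA_{ij}f_j(x)=f_i'(Ax)$ is a polynomial times a single exponential. As $A$ is invertible and $A\one=\one$, it is a permutation matrix. The last assertion follows by applying Theorem~\ref{thm:min} with the roles of the models exchanged.
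\end{proof}

\begin{remark}\label{rem:non}
In the absence of further structure, distinctness in (a) is necessary. Let $\mu$ be minimal. Suppose that $H$ and the $f_i$ are polynomials of degree $b$, in which all monomials of degree at most $b$ have positive coefficients. Let $A$ be real and close to $\Id$, with $A\one=\one$ and $AR=RA$. Then $(A\circ f\circ A^{-1},H\circ A^{-1},R)$ is again a model satisfying \eqref{S} and \eqref{N}. By Theorem~\ref{thm:min} it has the same law of counts, and distinct $A$ give distinct models. If $d_\rho$ types have detection probability $\rho$, this family has $\sum_\rho d_\rho(d_\rho-1)$ free parameters.
\end{remark}

\section{Estimator and asymptotic normality}\label{sec:norm}

\subsection{Main result}
Let $\Theta$ be a compact subset of a Euclidean space. For $\vartheta$ in a neighborhood of $\Theta$, let $\mu_\vartheta$ be a $d$-type model satisfying \eqref{S} and \eqref{N}. We call the family {\it smooth} if the $\rho_i$ and the probability mass functions of $I$ and the $G^{(i)}$ are continuously differentiable in $\vartheta$, the latter in the norm $\sum_{j\in\mathbb N_0^d}(1+|j|)|a_j|$. The true parameter is $\theta$, and a dot denotes the derivative at $\theta$ in a direction $h$.

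We match the bounded moments \eqref{eq:Psi}, in the manner of empirical transform methods \cite{FM}. Give the disjoint union of the cubes $[0,1]^n$, $n\ge1$, the measure that is $2^{-n}$ times Lebesgue measure on the $n$-th cube. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the corresponding $L^2$ space. For $s\in[0,1]^n$ put
\[
\eta_k(s):=\prod_{j=1}^ns_j^{Z_{k+j}},\qquad \hat\Psi_N(s):=\frac1N\sum_{k=0}^{N-n}\eta_k(s),
\]
where an empty sum is $0$. The estimator $\hat\theta_N$ is a measurable minimizer of $\|\hat\Psi_N-\Psi_\vartheta\|_2$ over $\Theta$. It depends on $Z_1,\dots,Z_N$ only.

Our identifiability conditions involve only the offspring, immigration and detection laws:
\begin{itemize}
\item[(U1)] no $\mu_\vartheta$ with $\vartheta\in\Theta\setminus\{\theta\}$ is related to $\mu_\theta$ by \eqref{eq:A};
\item[(U2)] for no $h\ne0$ is there a matrix $B$ such that, on $\DD^d$,
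\end{itemize}
\begin{equation}\label{eq:B}
B\one=0,\qquad \dot R=BR-RB,\qquad \dot f(x)=Bf(x)-Df(x)Bx,\qquad \dot H(x)=-DH(x)Bx.
\end{equation}
With $\nabla$ the gradient in the parameter, define
\[
\Gamma:=\langle\nabla\Psi_\theta,\nabla\Psi_\theta^\top\rangle,\qquad \zeta_k:=\langle\nabla\Psi_\theta,\eta_k-\Psi_\theta\rangle,\qquad \Sigma:=\sum_{k\in\mathbb Z}\E[\zeta_0\zeta_k^\top].
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume that the family is smooth, that $\theta$ is an interior point of $\Theta$, and that $\mu_\theta$ is minimal. Then {\rm(U1)} holds if and only if no other parameter in $\Theta$ gives the same law of counts, and {\rm(U2)} holds if and only if $\Gamma$ is invertible. Under both conditions,
\[
\sqrt N(\hat\theta_N-\theta)\to\mathscr N\big(0,\Gamma^{-1}\Sigma\,\Gamma^{-1}\big)\qquad\text{in distribution.}
\]
\end{theorem}

The proof uses the following lemma, which is established in the next subsection.

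\begin{lemma}\label{lem:der}
Under the assumptions of Theorem~\ref{thm:clt}, the map $\vartheta\mapsto\Psi_\vartheta$ is continuously differentiable in $L^2$, and $|\nabla\Psi_\theta|\le Cn$ on $[0,1]^n$. Moreover, $\dot\Psi=0$ if and only if \eqref{eq:B} holds for some $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The two equivalences follow from Theorem~\ref{thm:min} and Lemma~\ref{lem:der}.

The counts arising from immigrants who join after generation $0$ are independent of $(Z_k)_{k\le0}$. They coincide with $(Z_k)_{k\ge r}$ unless generation $0$ has descendants in generation $r$, which has probability at most $\E[W_0]^\top M^r\one$. So the strong mixing coefficients $\alpha(r)$ of $(Z_k)$ decay geometrically. We use two results of \cite{Ib}. First, variables bounded by $1$ and separated by a time gap $r$ have covariance at most $4\alpha(r)$ in modulus. Second, a bounded stationary sequence with summable mixing coefficients satisfies the central limit theorem, with variance equal to the sum of its autocovariances.

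For $s\in[0,1]^n$, the average $N^{-1}\sum_{k=0}^{N-1}\eta_k(s)$ thus has variance at most $Cn/N$. It differs from $\hat\Psi_N(s)$ by at most $n/N$. Hence
\[
\|\Psi_{\hat\theta_N}-\Psi_\theta\|_2\le2\|\hat\Psi_N-\Psi_\theta\|_2=O_{\mathbb P}(N^{-1/2}).
\]
By (U1) and compactness, $\hat\theta_N\to\theta$ in probability. Since $\Gamma$ is invertible, $\hat\theta_N-\theta=O_{\mathbb P}(N^{-1/2})$. With probability tending to one, $\hat\theta_N$ is interior, so that $\langle\nabla\Psi_{\hat\theta_N},\hat\Psi_N-\Psi_{\hat\theta_N}\rangle=0$. Expanding this equation gives
\[
\Gamma\sqrt N(\hat\theta_N-\theta)=\frac1{\sqrt N}\sum_{k=0}^{N-1}\zeta_k+o_{\mathbb P}(1).
\]
The part of $\zeta_k$ coming from cubes of dimension at most $n_0$ is a bounded function of $Z_{k+1},\dots,Z_{k+n_0}$. The central limit theorem applies to it, by the Cram\'er--Wold device. The rest of the normalized sum has root mean square at most $C\sum_{n>n_0}2^{-n}n^{3/2}$, uniformly in $N$. Letting $n_0\to\infty$ completes the proof.
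\end{proof}

\begin{remark}
In the two settings of Corollary~\ref{cor:id}, conditions (U1) and (U2) only ask that the parametrization be free of redundancy. By that corollary, (U1) holds if no other parameter gives a relabeling of $\mu_\theta$. Condition (U2) holds if $(\dot f,\dot H,\dot R)\ne0$ for all $h\neq0$, because \eqref{eq:B} forces $B=0$. Indeed, in case (a) the off-diagonal entries of $\dot R=BR-RB$ show that $B$ is diagonal. In case (b), with $p_{ij}$ and $\nu_{ij}$ differentiable in the parameter, the equation for $\dot f$ and the independence of exponentials show the same. Then $B\one=0$ gives $B=0$.
\end{remark}

\subsection{Derivative of the moment map}
We prove Lemma~\ref{lem:der}.

\medskip\noindent(A) {\it Smoothness.} For $s\in[0,1]^n$, put $s_i=1$ for $i\le0$, and define $x_0=T_{s_n}\one$ and $x_{j+1}=T_{s_{n-j-1}}f(x_j)$. By \eqref{eq:pi} and \eqref{eq:Psi},
\begin{equation}\label{eq:prod}
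\Psi(s)=\prod_{j\ge0}H(x_j).
\end{equation}
The following bounds are locally uniform in the parameter, for $|h|\le1$. There is $\gamma<1$ with $\|M^j\|\le C\gamma^j$, so $\|\one-x_j\|\le C\gamma^{(j-n)^+}$. On the closed polydisc, the entries of $Df$ are bounded in modulus by those of $M$. Also $\|\dot f(x)\|+|\dot H(x)|\le C\|\one-x\|$, because $\dot f$ and $\dot H$ vanish at $\one$. In the recursion
\[
\dot x_{j+1}=T_{s_{n-j-1}}\big(Df(x_j)\dot x_j+\dot f(x_j)\big)+(s_{n-j-1}-1)\dot Rf(x_j),
\]
the last term vanishes for $j\ge n-1$. After increasing $\gamma<1$, we obtain $\|\dot x_j\|\le C\gamma^{(j-n)^+}$. So \eqref{eq:prod} can be differentiated factor by factor. Its derivative is continuous in the parameter and bounded by $Cn$. Dominated convergence gives the first assertion.

The same estimates apply to $x_j=f^j(x)$, with $x$ in the closed polydisc. They show that $\dot\pi$ exists, is holomorphic on $\DD^d$ and is continuous on its closure, with $\dot\pi(\one)=0$. They also show that the parameter derivative of $f^j(0)$ tends to $0$.

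\medskip\noindent(B) {\it The kernel.} Suppose that $\dot\Psi=0$. We apply Lemma~\ref{lem:lin} on $\Omega=\DD^d\times\C^d$, with
\[
F(x,\xi)=\big(f(x),\,Df(x)\xi+\dot f(x)\big),\qquad \tilde R(x,\xi)=(Rx,\,\dot Rx+R\xi),\qquad e=(\one,0).
\]
Write $\tilde T_s=\Id+(s-1)\tilde R$. The reachable points are $(U_n(s),\dot U_n(s))$. The matrices $\tilde R$ and $DF(x,\xi)$ are block triangular, with diagonal blocks $R$ and $Df(x)$ respectively. So $\tilde R$ is invertible, and (i) and (iii) hold. Condition (ii) follows from (A) and $\dot f(\one)=0$. Let $V$ be the resulting subspace.

Put $\varpi(x,\xi)=D\pi(x)\xi+\dot\pi(x)$ and, for $y=(x,\xi)$,
\[
Q(y)=\varpi(\tilde T_{1/2}y)\,\pi(x)-\varpi(y)\,\pi(T_{1/2}x).
\]
The logarithmic derivative of \eqref{eq:ratio} shows that $Q\circ F$ vanishes at all reachable points. So $Q=0$ on $V\cap\Omega$. Thus $\varpi/\pi$ is invariant under $\tilde T_{1/2}$ on the part of $V$ where $x$ is small. The powers of $\tilde T_{1/2}$ tend to $0$, so $\varpi=c\,\pi$ on $V\cap\Omega$ for a constant $c$. Evaluating at $(r\one,0)$ and letting $r\uparrow1$ gives $c=0$. Differentiating \eqref{eq:pi} yields
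\[
\varpi(y)=\big(DH(x)\xi+\dot H(x)\big)\pi(f(x))+H(x)\,\varpi(F(y)),
\]
and therefore
\begin{equation}\label{eq:Hdot}
DH(x)\xi+\dot H(x)=0\qquad\text{on }V\cap\Omega.
\end{equation}

By minimality, the projection of $V$ to the first factor is $\C^d$. Let $K=\{k:(0,k)\in V\}$. Comparing the values of $\tilde R$, $F$ and \eqref{eq:Hdot} at two points $(x,\xi)$ and $(x,\xi+k)$ of $V$ shows that $K$ is as in (M2). So $K=\{0\}$, and $V$ is the graph of a matrix $B$. The relations $e\in V$, $\tilde RV\subseteq V$, $F(V\cap\Omega)\subseteq V$ and \eqref{eq:Hdot} are now the four equations \eqref{eq:B}.

Conversely, assume \eqref{eq:B}. For $s\in(0,1)^n$, induction gives $\dot x_j=Bx_j$ in (A). Every factor in \eqref{eq:prod} then has derivative zero, so $\dot\Psi=0$.\qed

\section{Extensions}\label{sec:ext}

\subsection{Different observation schemes}
First suppose that there is no further immigration after one initial batch $I$, and that $Z_1,Z_2,\dots$ are the counts in the successive generations of its forest. Critical processes can then be included.

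\begin{theorem}\label{thm:single}
Suppose that, in each of two models, the descendants of any individual die out almost surely and $\det J\ne0$. Suppose also that, in each model, either all $\rho_i=1$, or all $\rho_i>0$ and $M$ is finite and invertible. Then statements {\rm(a)}, {\rm(b)} and {\rm(c)} of Theorem~\ref{thm:main} are equivalent for the counts of a single forest.
\end{theorem}

\begin{proof}
Extinction gives $f^n(0)\to\one$. In each model, $\det Df(U_n(\cdot))$ is not identically zero: take $s_1=0$ if all $\rho_i=1$, and let $s\uparrow(1,\dots,1)$ otherwise. The product of the two determinants is then not identically zero, so Lemma~\ref{lem:lin} applies to the pair. The counts have generating function $H(U_n(s))$. Hence (a)$\Rightarrow$(c) follows by taking $Q(x,x')=H(x)-H'(x')$. The other implications are proved as before.
\end{proof}

In particular, among almost surely finite multitype Galton--Watson trees with $\det J\neq0$, the joint law of the generation sizes determines the law of the unlabeled tree. No moment assumption is needed for this.

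\begin{remark}
Theorem~\ref{thm:main} also covers counts in several categories, such as pooled or misclassified stages. Let type $i$ be recorded in category $c$ with probability $\rho_{ic}$, where $\rho_i=\sum_c\rho_{ic}\in(0,1]$, and put $R_c=\mathrm{diag}(\rho_{ic})_i$. The mark of an individual is now the vector $(\rho_{ic})_c$, and a link must be invariant under each $R_c\oplus R_c'$. In the proofs, take $T_s=\Id+\sum_c(s_c-1)R_c$ with a vector argument $s$. In part (A) of Section~\ref{sec:lin} one obtains $T_t^{-1}R_cv\in L$. Summing over $c$ and taking all coordinates of $t$ equal gives $v\in L$ as before. Part (C) gives invariance under each $R_c\oplus R_c'$, and the projections $\Pi_\rho$ are polynomials in these matrices. Nothing else changes.
\end{remark}

\subsection{Continuous time}
Let an individual of type $i$ be replaced at rate $a_i$ by offspring with generating function $g_i$. Let batches of immigrants with generating function $g_0$ arrive at rate $a_0$. Put
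\[
\phi_i(x)=a_i(g_i(x)-x_i),\qquad \psi(x)=a_0(g_0(x)-1).
\]
We call the process {\it stable} if $g_0,\dots,g_d$ have finite means and all eigenvalues of $D\phi(\one)$ have negative real part. The stationary process is counted on a time grid $\Delta\mathbb Z$, with detection matrix $R$. Its genealogy on the grid joins each individual to its ancestor at the previous grid time, if there is one.

\begin{theorem}\label{thm:ct}
For any two stable continuous-time processes with positive detection probabilities, the equivalences of Theorem~\ref{thm:main} hold on every grid. The counts have the same law on all grids if and only if there is a subspace $V$, containing $\one$ and invariant under $R\oplus R'$, such that
\[
(\phi(x),\phi'(x'))\in V\quad\text{and}\quad\psi(x)=\psi'(x')\qquad\text{for all }(x,x')\in V\cap\DD^{d+d'}.
\]
\end{theorem}

\begin{proof}
On the grid, the process has the form \eqref{eq:dyn}. Its offspring generating function is $f_\Delta$, where $f_t$ solves the backward equation $\partial_tf_t=\phi(f_t)$, $f_0(x)=x$; see \cite[Ch.~V]{AN}. Its immigration generating function is $H_\Delta(x)=\exp\int_0^\Delta\psi(f_t(x))\,\mathrm dt$, so $H_\Delta(0)>0$. Moreover, by Liouville's formula,
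\[
M=e^{\Delta D\phi(\one)},\qquad \det J=\exp\int_0^\Delta\operatorname{tr}D\phi(f_t(0))\,\mathrm dt\ne0 .
\]
Hence \eqref{S} and \eqref{N} hold, which proves the first assertion.

Suppose that the counts have the same law on all grids. Let $V_k$ be the span of the reachable points of the pair for $\Delta=2^{-k}$, which is a link for that grid. Since $f_{2\Delta}=f_\Delta\circ f_\Delta$, we have $V_k\subseteq V_{k+1}$. So $V_k$ equals a fixed subspace $V$ for all large $k$. The required relations follow from $(f_\Delta(x)-x)/\Delta\to\phi(x)$ and $(H_\Delta(x)-1)/\Delta\to\psi(x)$. Conversely, if such a subspace $V$ exists, the flow of $(\phi,\phi')$ preserves $V\cap\DD^{d+d'}$. Then $V$ is a link for every grid.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:disc}
Under \eqref{S} and \eqref{N}, the law of the counts determines the law of the genealogy. For a minimal model, aggregation loses only a choice of linear coordinates among equally detectable types. Whether a given family is identifiable can therefore be read off from its offspring, immigration and detection laws, without computing any stationary moment.

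Several questions remain open. Our classification excludes types that are never detected, and supercritical populations. The $\sqrt N$ rate is proved only for finite-dimensional families, and we do not claim that the estimator is efficient. Its variance may be large close to a degenerate model, or when two detection probabilities are nearly equal. It would be useful to quantify this, and to find optimal nonparametric rates in the setting of Corollary~\ref{cor:id}(a).

\appendix
\section{Necessity of the nondegeneracy assumptions}\label{app}
Each example below satisfies \eqref{S} and three of the four parts of \eqref{N}. In each, two models have the same law of counts but different laws of the genealogy. The first two use the following consequence of \eqref{eq:prod}. Suppose that two models share $f$ and $R$. If $H=H'$ on a set that contains every $T_s\one$ and is invariant under every $T_s\circ f$, then their counts have the same law.

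\medskip\noindent(I) {\it Singular $J$.} Take $d=3$, $R=\Id$, $Q(x)=x_1x_3-x_2^2$ and
\[
a=\frac{7+x_1+x_2+x_3}{10},\qquad b=\frac{6+2x_1+x_2+x_3}{10},\qquad f=\Big(a^2+\frac{Q}{200},\ ab,\ b^2\Big).
\]
The row sums of $M$ are $0.6$, $0.7$ and $0.8$. The matrix $M$ is invertible, because $(1,1,1)$, $(2,1,1)$ and $(1,-2,1)$ are linearly independent. The cone $\{Q=0\}$ contains $\one$ and is invariant under $f$. So $H=(1+x_2^2)/2$ and $H'=(1+x_1x_3)/2$ give the same law of counts. Given that two immigrants arrive, the probabilities that exactly one of them is childless differ by $(a(0)-b(0))^2>0$.

\medskip\noindent(II) {\it Singular $M$.} Take $d=3$, $\rho=(1,\frac12,\frac13)$ and $c=(1,\frac12,\frac14)$. The vectors $\rho$, $c$ and $(\rho_ic_i)_i$ form a basis. Let $\ell_1,\ell_2,\ell_3$ be the dual basis, and put
\[
Q(x)=\ell_3(x-\one)-\ell_1(x-\one)\,\ell_2(x-\one).
\]
The zeros of $Q$ are the points with coordinates $(1+\sigma\rho_i)(1+\tau c_i)$, for $\sigma,\tau\in\C$. Each factor vanishes for at most one $i$, so $Q(0)\ne0$. Let $w$ be a cubic probability generating function with all coefficients positive and total mean less than $1$. For small $\varepsilon>0$,
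\[
f(x)=\one+(w(x)-1)\,c+\varepsilon Q(x)\,x
\]
is a subcritical offspring generating function, and $J=c\,Dw(0)+\varepsilon Q(0)\,\Id$ is invertible. The set $\{Q=0\}$ contains every $T_s\one$ and is invariant under every $T_s\circ f$. So $H=w$ and $H'=w+\varepsilon Q$ give the same law of counts. They assign different probabilities to the empty forest.

\medskip\noindent(III) {\it Immigration in every generation.} Take $d=2$, $R=\Id$ and $f_i(x)=1-p_i+p_ix_i$, with distinct $p_1,p_2\in(0,1)$. Let $H=x_1f_2$ and $H'=x_2f_1$. An immigrant of type $i$ who is certain to arrive contributes $1$ to the count, and is present in the next generation with probability $p_i$. So in both models $(Z_n-1)$ has the law of the counts for the immigration function $f_1f_2$. The mean numbers of immigrants are $1+p_2$ and $1+p_1$.

\medskip\noindent(IV) {\it An undetected type.} This example comes from \cite[Section~4.1]{BMW}. If only the adults of the juvenile--adult Poisson model are counted, the even and odd subsequences of $(Z_n)$ are independent Markov chains with transition law $\mathrm{Poisson}(p\lambda+p\nu z)$ from state $z$. The law of the counts thus depends only on $p\lambda$ and $p\nu$, whereas the mean number of immigrants is $\lambda$.

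\end{document}
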